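# The Cost of Maximal Cooperation: Size and Memory of Template Contracts in Two-Objective Parity Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Anand, Nayak and Schmuck solve two-objective parity games in a distributed way using template contracts that are independently realizable and maximally cooperative (iRmaC). We determine the worst-case cost of such contracts, regardless of how they are computed. For games with $n$ vertices and priorities up to $d$, where $2\le d\le n$, the optimal number of live groups is $\Theta(n\log d)$, whereas the known construction gives $O(nd)$. If each player holds a conjunction of $k$ parity objectives and $\log 2k\le n/14$, the optimal number is $\Theta\big(kn\log(1+d/\log 2k)\big)$. Contracts within these bounds can be computed in polynomial time. For one parity objective per player, we also construct games that have a memoryless cooperative solution, but in which every iRmaC template contract forces a player to use $2^{\Omega(n)}$ memory states. A separate construction shows that $4^n$ states always suffice in this setting.

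## 1 Introduction

*Assume-guarantee contracts* allow the controllers of interacting components to be designed separately. Anand, Nayak and Schmuck [1] gave a sound and complete method to negotiate such contracts for two components with parity objectives over a shared graph. Their contracts are *independently realizable*, so each component can meet its part on its own. They are also *maximally cooperative*, so they exclude no behavior that satisfies both objectives.

These contracts are written as *permissive templates* [2, 3]. The main ingredient of a template is a list of *live groups*, each of which is a fairness obligation for one component. The following example shows where these obligations come from.

**Example 1.** A robot moves along a corridor $c_0\to c_1\to\dots\to c_n$ and can return to $c_0$ from every cell. A second component needs it to visit $c_n$ infinitely often. For each $j<n$, the contract must exclude the behavior that keeps using all edges among $c_0,\dots,c_j$. A live group does so only if it contains $(c_j,c_{j+1})$ and none of those edges. Hence $n$ groups are needed.

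A parity objective has about $d/2$ goals of this kind, and the construction in [1] spends up to $n$ groups on each. Conjoining the templates of $k$ objectives gives $O(knd)$ groups. The extracted controllers cycle through the permitted edges at every vertex, which takes $2^{O(n\log n)}$ memory states. We determine how far both bounds can be improved.

(i) For one parity objective per player and $2\le d\le n$, the worst-case number of groups is $\Theta(n\log d)$.

(ii) For $k$ objectives per player with $\log 2k\le n/14$, it is $\Theta\big(kn\log(1+d/\log 2k)\big)$. Thus conjoining the improved templates is optimal when $d\ge\log^2 2k$, while for Büchi objectives a factor of order $\log 2k$ can be saved, and no more.

(iii) For one parity objective per player and unrestricted priorities, the worst-case memory under the best contract is $2^{\Theta(n)}$.

The lower bounds apply to every iRmaC template contract over the given graph, including contracts designed centrally with full knowledge of both objectives.

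We are not aware of earlier lower bounds of this kind. Chatterjee et al. [4] show that minimizing live-edge assumptions is NP-hard, but their assumptions need not be permissive. Phalakarn et al. [5] compare strategy templates by the number of edges they list. Exponential memory bounds are known for *given* Muller conditions [6] and *given* fairness constraints [7]. Our final counting step in (iii) follows the doubling idea of such proofs. The new point is that no choice of contract avoids the obligations that cause the doubling.

**Outline.** Section 2 fixes notation and Section 3 states the results. Section 4 treats the size of contracts, and Section 5 the memory of local strategies.

## 2 Preliminaries

**Notation.** We write $[a;b]=\{a,\dots,b\}$. Logarithms have base two. For a vertex set $X$, the set $X^{+j}$ consists of the vertices reachable from $X$ in at most $j$ steps.

**Game Graphs.** A *game graph* $G=(V,E)$ is a finite directed graph without dead ends. Its vertices are partitioned into sets $V_0$ and $V_1$, owned by Player 0 and Player 1. An edge belongs to the owner of its source, and a *play* is an infinite path.

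A *loop* is a strongly connected subgraph with at least one edge. The vertices and edges that a play uses infinitely often form a loop, called its *limit*. Every loop is the limit of a play that stays inside it.

**Winning Conditions.** A priority function $\mathbb P:V\to[0;d]$ defines a *parity objective*, which holds if the largest priority in the limit is even. Büchi objectives use only the priorities 1 and 2.

A parity objective is the conjunction of the *pairs* $\Box\Diamond R_l\Rightarrow\Box\Diamond T_l$ for odd $l$. Here $R_l$ contains the vertices of priority $l$, and $T_l$ those of even priority above $l$. We apply objectives to loops as well as to plays. If two intersecting loops satisfy a conjunction of pairs, so does their union.

**Games.** An *$(n,d,k)$-game* is a triple $(G,\Phi_0,\Phi_1)$ with $|V|\le n$, where each $\Phi_i$ is a conjunction of at most $k$ parity objectives with priorities in $[0;d]$. For $k=1$ this is a *two-objective parity game*. A play or loop is *winning* if it satisfies $\Phi_0\wedge\Phi_1$. The *cooperative winning region* $W$ consists of the vertices at which some winning play starts. Throughout, $\lambda=\lceil\log 2k\rceil$.

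**Strategies.** A strategy chooses a successor after every finite path that ends in a vertex of its player. It *uses $s$ memory states* if it is implemented by a deterministic $s$-state machine that reads the play and chooses moves from its state and the current vertex.

**Templates.** A *template* consists of unsafe edges, which must never be taken, co-live edges, which must be taken only finitely often, and *groups*. A group $(R,H)$, with $R\subseteq V$ and $H\subseteq E$, stands for
$$(\Box\Diamond R\wedge\Box\Diamond \mathit{src}(H))\Rightarrow\Box\Diamond H,$$
where $\mathit{src}(H)$ is the set of sources of edges in $H$. A conditional live-group $(R,\{H_1,\dots,H_s\})$ of [1] counts as $s$ groups.

A loop *violates* $(R,H)$ exactly if it meets both $R$ and $\mathit{src}(H)$ and contains no edge of $H$. This gives the following fact.

> **(V)** If loops $S$ and $S'$ violate the same group, then so does every loop $Z$ with $S\subseteq Z\subseteq S\cup S'$.

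## 3 Template Contracts

This section recalls the contracts of [1], states our results, and reduces the construction of contracts to strongly connected graphs.

### 3.1 iRmaC-Contracts

**Definition 2.** For $i\in\{0,1\}$, let $\Psi_i$ be a template that uses only edges of Player $1-i$, and put
$$\Phi_i^\bullet=\Psi_{1-i}\wedge(\Psi_i\Rightarrow\Phi_i).$$
The pair $(\Psi_0,\Psi_1)$ is an *iRmaC-contract* if

- **(C1)** every winning play satisfies $\Psi_0\wedge\Psi_1$, and
- **(C2)** each Player $i$ has a strategy that enforces $\Phi_i^\bullet$ from every vertex of $W$.

A strategy as in (C2) *realizes* the contract. The *size* of the contract is the total number of groups in $\Psi_0$ and $\Psi_1$.

Since $\Phi_0^\bullet\wedge\Phi_1^\bullet$ is equivalent to $\Psi_0\wedge\Psi_1\wedge\Phi_0\wedge\Phi_1$, these conditions say precisely that $(\Phi_0^\bullet,\Phi_1^\bullet)$ are iRmaC-specifications in the sense of [1]. Note that size counts the obligations exchanged between the players. It does not count the edges listed inside them, or private strategy templates.

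### 3.2 Problem Statement and Results

**Problem 3.** Determine, in the worst case, the least size of an iRmaC-contract and the least memory with which some iRmaC-contract can be realized.

**Theorem 4.** Every $(n,d,k)$-game has an iRmaC-contract of size
$$O\Big(kn\log\Big(1+\frac{d}{\log 2k}\Big)\Big),$$
computable in polynomial time. If $2\le d\le n$ and $\log 2k\le n/14$, this bound is tight up to an absolute constant, already on graphs with $O(n)$ edges. For $d=2$ it is tight already for Büchi objectives.

**Theorem 5.**

(i) For every $m\ge1$ there is a two-objective parity game with $4m+1$ vertices, priorities at most $2m+2$, and a memoryless winning strategy profile, in which Player 0 needs at least $2^m$ memory states to realize any iRmaC-contract.

(ii) Every two-objective parity game with $n$ vertices has an iRmaC-contract that each player can realize with at most $4^n$ memory states.

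### 3.3 Reduction to Maximal Winning Loops

The maximal winning loops are disjoint induced subgraphs. They can be found in polynomial time by the usual emptiness test for conjunctions of pairs: delete $R_l$ from every strongly connected component that misses $T_l$, and repeat. The region $W$ consists of the vertices that can reach one of these loops.

**Definition 6.** Let $M$ be a maximal winning loop and $i\in\{0,1\}$. Let $F$ be a set of edges of $M$ that includes an outgoing edge of every vertex of $M$. A vertex set or loop is *closed* if it contains all $F$-successors of its Player $i$ vertices.

A set of groups on the Player $1-i$ edges of $M$ forms, together with $F$, a *local solution for Player $i$* if

- **(L1)** for each group $(R,H)$, every source of $H$ has an outgoing edge in $F\cap H$;
- **(L2)** no loop in $M$ that satisfies $\Phi_i$ violates a group;
- **(L3)** every closed loop in $M$ that violates $\Phi_i$ violates a group.

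**Proposition 7.** Suppose we are given local solutions for both players on every maximal winning loop $M$, with edge sets $F_0^M$ and $F_1^M$. Then there is an iRmaC-contract with exactly their groups. It is realized by cycling through the outgoing edges in $F_0^M\cup F_1^M$ at each vertex of each $M$, and making a fixed choice elsewhere.

*Proof.* At each vertex of $W$ outside the maximal winning loops, select one edge that decreases the distance to their union. Declare the edges leaving $W$ unsafe. Declare co-live every edge from $W$ that is neither selected nor inside a maximal winning loop. Let $\Psi_i$ consist of the unsafe and co-live edges of Player $1-i$ and the groups of Player $i$'s local solutions.

A winning play stays in $W$, and its limit lies in one $M$. It satisfies the groups of this $M$ by (L2), and all other groups vacuously. This proves (C1).

Let Player $i$ cycle as stated and use the selected edges in the rest of $W$. By (L1), this guarantees $\Psi_{1-i}$. If a resulting play from $W$ also satisfies $\Psi_i$, it stays in $W$ and eventually stays in one $M$. Its limit is closed for $F_i^M$, so it satisfies $\Phi_i$ by (L3). This proves (C2). ∎

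**Remark 8.** Without (C1), $2n$ groups suffice for all $d$ and $k$. In each $M$, take an in-tree and an out-tree with a common root, and make every tree edge $e$ a group $(V,\{e\})$. A loop in $M$ satisfying these groups visits all of $M$. The superlinear growth in Theorem 4 is therefore due to maximal cooperation.

When constructing local solutions below, we take $i=0$ by symmetry and work inside one $M$. We drop all pairs with $T_l\cap M=\emptyset$, since for them also $R_l\cap M=\emptyset$.

## 4 The Size of Contracts

We first prove the lower bound of Theorem 4. We then match it by sharing groups between priorities (Section 4.2) and between objectives (Section 4.3).

### 4.1 Games That Need Many Groups

The idea is to place goals along one corridor at many scales, so that each scale needs its own groups along the whole corridor. Ramps let a play reach a goal while staying far from all more important ones.

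**The graph.** Let $N$ be the largest power of two with $7N\le n$. The hypotheses give $N\ge2$ and $\lambda\le N$. Let $p$ be maximal with $2^p\le\min\{N,d/2+1\}$, and put $q=2^p-1$ and $\Delta=\lceil N/\lambda\rceil$. Then $p\ge1$, $2^p\ge d/14$ and $2q\le d$.

The *marks* are the $q$ multiples of $N/2^p$ in $[1;N-1]$. The *scale* of a mark is the largest power of two dividing it. List the marks as $x_0,\dots,x_{q-1}$ with scales $\sigma_0\le\dots\le\sigma_{q-1}$, and put $x_q=N$. The graph consists of

- an *access path* $h=b_N\to b_{N-1}\to\dots\to b_1$;
- a *corridor* $u_1\to\dots\to u_N$;
- for each $l<q$, a *ramp* $b_{2\sigma_l}\to u_{x_l-\sigma_l+1}$ and a new vertex $r_l$ with the edge $u_{x_l}\to r_l$;
- $2\lambda$ *switch paths* starting at $h$, each with $\Delta$ new vertices, ending in $z_1,\dots,z_{2\lambda}$;
- a *reset edge* from every vertex to $h$.

It is strongly connected and has at most $7N$ vertices and $O(N)$ edges. Player 1 owns all vertices.

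**The objectives.** Choose distinct $\lambda$-element sets $A_1,\dots,A_k\subseteq[1;2\lambda]$. For $c\in[1;k]$ define
$$\mathbb P_c(u_{x_l})=2l,\qquad \mathbb P_c(r_l)=2l+1,\qquad \mathbb P_c(z_s)=2q\ \text{ for } s\in A_c,$$
and give all other vertices priority 0. Let $\Phi_0$ be the conjunction of these $k$ objectives, and let $\Phi_1$ be trivially true.

**Proposition 9.** Every iRmaC-contract for this game has size $\Omega(kn\log(1+d/\lambda))$.

*Proof.* The whole graph is a winning loop, because it contains $u_N$. Hence $W=V$, and (C1) rules out unsafe and co-live edges. As Player 0 has no moves, (C2) implies that every loop violating $\Phi_0$ violates a group of $\Psi_0$.

For $l<q$, let $Q_l$ be the cycle that runs from $h$ along the access path, takes the $l$-th ramp, follows the corridor to $u_{x_l}$, and resets. Let $X_{c,l}$ consist of the vertices of $Q_l$, the vertex $r_l$, and all switch paths with index outside $A_c$.

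We claim that every $u_{x_{l'}}$ with $l'>l$ is at distance at least $\sigma_l$ from $X_{c,l}$. The position $x_{l'}$ is a multiple of $\sigma_l$ different from $x_l$. Resets do not shorten distances, as $h\in X_{c,l}$. This leaves three ways to reach it:

- Continuing along the corridor from $Q_l$ takes at least $\sigma_l$ steps.
- A ramp of scale at least $\sigma_l$ lands at a position congruent to 1 modulo $\sigma_l$, after which at least $\sigma_l-1$ further steps are needed.
- Reaching a ramp of smaller scale takes at least $\sigma_l$ steps on the access path.

This proves the claim. For $0\le j<\min\{\sigma_l,\Delta\}$, let $B(c,l,j)$ be the subgraph induced by $X_{c,l}^{+j}$. It is a loop, since all its vertices are reachable from $h$ inside it and have reset edges.

This loop contains no $u_{x_{l'}}$ or $r_{l'}$ with $l'>l$, and no $z_s$ with $s\in A_c$. Its largest $\mathbb P_c$-priority is therefore $2l+1$, so it violates some group. It satisfies every objective $c'\ne c$, because it contains a vertex $z_s$ with $s\in A_{c'}\setminus A_c$.

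We show that loops $B=B(c,l,j)$ and $B'=B(c',l',j')$ with different indices never violate the same group. By symmetry there are three cases.

- *$c\ne c'$.* The loop $B\cup B'$ is winning, so a common violated group would contradict (V) and (C1).
- *$c=c'$ and $l<l'$.* The loop $B\cup Q_{l'}$ lies between $B$ and $B\cup B'$. Its largest $\mathbb P_c$-priority is $2l'$, so it is winning, and the same contradiction applies.
- *$c=c'$, $l=l'$ and $j<j'$.* A group violated by $B$ has a source in $B$. All outgoing edges of that source lie in $B'$, so $B'$ satisfies the group.

There are $2^{s-1}$ marks of scale $N/2^s$ for each $s\in[1;p]$. The number of groups is thus at least
$$k\sum_{s=1}^p2^{s-1}\min\{N/2^s,\Delta\}\ \ge\ \frac{kN}{2}\sum_{s=1}^p\min\{1,2^s/\lambda\}.$$
The last sum is at least $2^p/\lambda$ if $2^p\le\lambda$, and at least $\max\{1,\log(2^p/\lambda)\}$ otherwise. In both cases it is $\Omega(\log(1+d/\lambda))$. ∎

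For $d=2$ we have $q=1$, so the second case does not occur. Replacing priority 0 by 1 then leaves the proof intact and gives Büchi objectives.

**Remark 10.** The bound extends beyond the syntax of live groups. Subdivide every non-reset edge by a Player 0 vertex of priority 0 with its own reset edge. Call a loop *fair* for a player if it contains all outgoing edges of its vertices owned by that player.

Let $\Psi$ be a conjunction of clauses $(\bigwedge_s\Box\Diamond C_s)\Rightarrow\Box\Diamond H$, with arbitrary sets $C_s,H$ of vertices or edges. Suppose that $\Psi$ holds on winning loops and on loops fair for Player 1, and that it implies $\Phi_0$ on loops fair for Player 0. Then the same lower bound holds for its number of clauses.

Indeed, the subdivided $B(c,l,j)$, with all its resets, is fair for Player 0 and so violates a clause. Adding the successors of its Player 1 vertices, with their incoming edges and resets, gives a loop fair for Player 1. That loop meets the clause's set $H$ and lies in the subdivided $B(c,l,j+1)$. This settles the third case. The other two are unchanged, as (V) also holds for clauses.

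### 4.2 Sharing Groups Between Priorities

Fix a maximal winning loop $M$. In this subsection and the next, $n=|M|$ and $F$ is the set of all edges of $M$, so (L1) is automatic. As in [2], our groups are cuts. The saving comes from stopping the sequence of cuts for one priority as soon as a lower priority can take over.

For $U\subseteq M$, the *blocks* of $U$ are the maximal closed loops inside $U$. They are disjoint, and can be computed in polynomial time like maximal end components [8]. An *exit* is an edge from a block to a vertex outside that block. Every exit belongs to Player 1.

Let $H(U)$ be the set of exits, and let $R(U)$ be the union of the sets $R$ over all pairs $(R,T)$ of $\Phi_0$ with $T\cap U=\emptyset$. Define the group $\gamma(U)=(R(U),H(U))$. The *erosion* $\operatorname{er}(U)$ is the set of vertices that lie in a block of $U$ together with all their successors.

**Lemma 11.** Let $U\subsetneq M$ and $j\ge1$.

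(a) No loop satisfying $\Phi_0$ violates $\gamma(U)$.

(b) A closed loop in $U$ that meets $R(U)$ violates $\gamma(U)$ or lies in $\operatorname{er}(U)$.

(c) Erosion is monotone, and $(\operatorname{er}^j(U))^{+j}\subseteq U$.

(d) Each vertex of $\operatorname{er}^j(U)$ lies in a block of $U$ with more than $j$ vertices. In particular, $\operatorname{er}^n(U)=\emptyset$.

*Proof.* (a) If such a loop meets $R(U)$, it has a vertex outside $U$. If it also meets a block, it therefore uses an exit.

(b) The loop lies in a block and uses no exit. Unless it lies in $\operatorname{er}(U)$, it contains the source of an exit.

(c) If $U\subseteq U'$, each block of $U$ lies in a block of $U'$, which gives monotonicity. The inclusion follows by iterating $(\operatorname{er}(U))^{+1}\subseteq U$.

(d) Since $M$ is strongly connected and $U\ne M$, every block has an exit. Each erosion therefore removes a vertex from every block, and the claim follows by induction on $j$. ∎

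Consider one parity objective of $\Phi_0$. For each of its remaining pairs put $U_l=M\setminus T_l$, and let $U_{-1}=\emptyset$. These sets increase with $l$. Let $D_l$ be the least $j\ge0$ with $\operatorname{er}^j(U_l)\subseteq U_{l-2}$. The *chain* of $l$ consists of the groups $\gamma(\operatorname{er}^j(U_l))$ for $0\le j<D_l$.

**Lemma 12.** The chains of all parity objectives of $\Phi_0$ form a local solution.

*Proof.* Lemma 11(a) gives (L2). For (L3), let a closed loop $S$ violate the pair $(R_{l^*},T_{l^*})$. Let $l\le l^*$ be the least index of the same objective with $S\subseteq U_l$. Since $T_{l^*}\subseteq T_l$, the loop $S$ meets $R(U)$ for every $U\subseteq U_l$. If it violated no group in the chain of $l$, Lemma 11(b) would give $S\subseteq\operatorname{er}^{D_l}(U_l)\subseteq U_{l-2}$, contrary to the choice of $l$. ∎

The next lemma shows that few chains are long. Its harmonic form parallels the analysis of greedy online Steiner trees [9].

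**Lemma 13.** For each parity objective, the $r$-th largest of the numbers $D_l$ is at most $2n/r$.

*Proof.* At most $n$ of these numbers are nonzero, since $D_l>0$ requires $U_l\ne U_{l-2}$. So assume $r\le n$ and put $a=\lfloor n/r\rfloor$.

Suppose that $D_l>2a$, and pick $t\in\operatorname{er}^{2a}(U_l)\setminus U_{l-2}$. By Lemma 11(d), $t$ lies in a block of $\operatorname{er}^a(U_l)$ with more than $a$ vertices. The block is strongly connected, so at least $a+1$ of its vertices reach $t$ within $a$ steps. By Lemma 11(c), none of them lies in $\operatorname{er}^a(U_{l-2})$. Hence
$$|\operatorname{er}^a(U_l)\setminus\operatorname{er}^a(U_{l-2})|\ge a+1.$$
The sets $\operatorname{er}^a(U_l)$ increase with $l$, so these differences are disjoint. At most $n/(a+1)<r$ indices therefore have $D_l>2a$. ∎

Summing over $r\le d$ gives $O(n\log(1+d))$ groups per objective. With Proposition 7, this proves the upper bound of Theorem 4 for $k=1$.

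### 4.3 Sharing Groups Between Objectives

For larger $k$ we cut every chain after $O(n/\lambda)$ steps. The sets that remain turn out to be covered by few common supersets.

Fix an integer $a\ge1$. Call a vertex set *thick* if it is a disjoint union of loops with more than $a$ vertices each. Call two sets $B,B'$ *similar* if $B\subseteq (B')^{+2a}$ and $B'\subseteq B^{+2a}$.

The proof below counts disjoint events, as in the probabilistic proof of Bollobás's set-pair inequality [10]. It also uses Harris's inequality [11]: for independent bits, the probability of an intersection of increasing events is at least the product of their probabilities.

**Lemma 14.** A family of thick sets, no two of which are similar, has at most $e^{3n/a}$ members.

*Proof.* Form $X\subseteq M$ by including each vertex independently with probability $1/(a+1)$. Say that $X$ *fits* $B$ if $X\subseteq B\subseteq X^{+2a}$. Two sets fitted by the same $X$ are similar. It therefore suffices to show that each thick $B$ is fitted with probability at least $e^{-3n/a}$.

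In each constituent loop $C$ of $B$, run a breadth-first search from some root. Select the root and the vertices in a smallest residue class of depths modulo $a$. This selects at most $1+|C|/a\le2|C|/a$ vertices. The set $Z$ of all selected vertices satisfies $|Z|\le2n/a$ and $B\subseteq Z^{+a}$.

For $z\in Z$, let $I_z$ consist of the vertices of its loop that reach $z$ within $a$ steps. Then $|I_z|\ge a+1$, so $X$ meets $I_z$ with probability at least $1-1/e>1/e$. By Harris's inequality, $X$ meets every $I_z$ with probability at least $e^{-2n/a}$, and in that case $B\subseteq X^{+2a}$.

Meeting every $I_z$ depends only on the vertices in $B$. Independently of this, $X\subseteq B$ holds with probability at least $(1+1/a)^{-n}\ge e^{-n/a}$. ∎

*Proof of Theorem 4.* Section 4.1 proves the lower bounds. By Proposition 7, it remains to find a local solution with $O(kn\log(1+d/\lambda))$ groups, where $n=|M|$. We use the estimate
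$$2^{\lambda/2}\le2\sqrt k=O(k/\lambda)=O(k\log(1+d/\lambda)).$$

If $n\le\lambda/2$, Lemma 12 suffices, because there are at most $2^n\le2^{\lambda/2}$ different groups $\gamma(U)$.

Otherwise put $a=\lceil9n/\lambda\rceil\le11n/\lambda$, and keep only the first $5a$ groups of each chain. By Lemma 13, their number is at most
$$k\sum_{r=1}^d\min\{2n/r,\,55n/\lambda\}=O(kn\log(1+d/\lambda)).$$

For each shortened chain, starting from a set $U$, let $B_U$ be the union of the blocks of $\operatorname{er}^{4a}(U)$ with more than $a$ vertices. This set is thick, and Lemma 11 gives
$$\operatorname{er}^{5a}(U)\subseteq B_U\qquad\text{and}\qquad B_U^{+4a}\subseteq U.$$

Greedily choose a maximal pairwise dissimilar subfamily of the sets $B_U$. By Lemma 14 it has at most $e^{\lambda/3}\le2^{\lambda/2}$ members. For each chosen $B$, put $Y=B^{+2a}$ and add the groups $\gamma(\operatorname{er}^j(Y))$ for $0\le j<n$. These at most $n2^{\lambda/2}$ groups are within the claimed bound.

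Every $B_U$ is similar to some chosen $B$, and the corresponding $Y$ satisfies
$$\operatorname{er}^{5a}(U)\subseteq B_U\subseteq Y\subseteq B_U^{+4a}\subseteq U.$$
In particular $Y\ne M$, and (L2) follows from Lemma 11(a).

For (L3), take $S$ and $U=U_l$ as in the proof of Lemma 12. If $S$ violates no retained group of this chain, then the chain was shortened and $S\subseteq\operatorname{er}^{5a}(U)\subseteq Y$. As $Y\subseteq U$, the loop $S$ meets $R(Y')$ for every $Y'\subseteq Y$. By Lemma 11(b) and (d), it violates one of the groups added for $Y$.

All steps are deterministic and take polynomial time. ∎

## 5 The Memory of Local Strategies

We now prove Theorem 5. For the lower bound, we build a game in which two obligations of Player 0 meet at every level. Maximal cooperation forces one of them, and realizability for Player 1 forces the other.

### 5.1 Every Contract Can Force Exponential Memory

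The game has levels $L_j=\{v_j,w_j,t_j,r_j\}$ for $j\in[1;m]$ and one further vertex $v_{m+1}$. It is given by the following table, where $\mathbb P_i$ defines $\Phi_i$.

| Vertex | Owner | Successors | $\mathbb P_0$ | $\mathbb P_1$ |
|---|---|---|---|---|
| $v_j$ | 0 | $t_j,\ r_j,\ w_j$ | $2j-1$ | $1$ |
| $w_j$ | 1 | $t_j,\ r_j,\ v_1,\ v_{j+1}$ | $0$ | $2j$ |
| $t_j$ | 0 | $v_1$ | $2j$ | $1$ |
| $r_j$ | 0 | $v_1$ | $0$ | $2j+1$ |
| $v_{m+1}$ | 0 | $v_1$ | $2m+2$ | $2m+2$ |

The memoryless profile $v_j\mapsto w_j$, $w_j\mapsto v_{j+1}$ wins from every vertex. Fix an arbitrary iRmaC-contract. The whole graph is a winning loop, so the contract has no unsafe or co-live edges. Write $L_{<j}$ for the union of the levels below $j$.

**Lemma 15.** Let $j\in[1;m]$, and let $A$ be $\{w_j\}$ or a nonempty subset of $\{t_j,r_j\}$. Every loop $S$ with vertex set $L_{<j}\cup\{v_j\}\cup A$ violates $\Phi_0^\bullet$.

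*Proof.* Let $A=\{w_j\}$. The largest $\mathbb P_0$-priority of $S$ is $2j-1$, so $S$ violates $\Phi_0$. Adding the path $v_j\to t_j\to v_1$ gives a loop whose largest priority is $2j$ for both objectives. By (C1), this larger loop satisfies $\Psi_0$. It has the same Player 1 edges as $S$, so every group of $\Psi_0$ violated by $S$ would be violated by it too. Thus $S$ satisfies $\Psi_0\wedge\neg\Phi_0$.

Now let $A\subseteq\{t_j,r_j\}$. Consider the play from $v_1$ in which Player 1 realizes the contract, while Player 0 cycles through all successors at $v_1,\dots,v_{j-1}$ and through $A$ at $v_j$. Let $S'$ be its limit, and let $s\le j$ be maximal with $v_s\in S'$.

- If $s<j$, then $S'$ contains $r_s$ and has no even $\mathbb P_1$-priority above $2s$.
- If $s=j$, then $S'$ has no even $\mathbb P_1$-priority above $2j-2$. It contains priority $2j-1$, at $r_{j-1}$ or, for $j=1$, at $v_1$.

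In both cases $S'$ violates $\Phi_1$. Player 1 enforces $\Psi_1\Rightarrow\Phi_1$, so $S'$ violates a group $(R,H)$ of $\Psi_1$.

A source of $H$ in $S'$ must have an outgoing edge missing from $S'$. The only Player 0 vertex for which this is possible is $v_j$. Hence $S'$ contains $v_j$, and therefore all of $v_1,\dots,v_j$. It follows that $S'$ contains every Player 0 edge of $S$, while $S$ contains every vertex of $S'$. So $S$ violates $(R,H)$, and with it $\Psi_1$. ∎

*Proof of Theorem 5(i).* Fix a finite-memory strategy of Player 0 that realizes the contract. Consider the memory states that occur at $v_1$ in plays from $v_1$.

A *$j$-round* starts at $v_1$ in such a state, follows the strategy, stays in $L_1\cup\dots\cup L_j$, and ends at the next visit to $v_1$. There are no 0-rounds. A *$j$-class* is a minimal nonempty set of states that no $j$-round leaves. Distinct $j$-classes are disjoint, and $j$-rounds connect any two states of the same class.

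We show by induction on $j\ge1$ that every $j$-class $C$ has two properties:

(a) some $j$-round from $C$ visits $w_j$;

(b) $C$ contains at least two $(j-1)$-classes.

The class $C$ contains some $(j-1)$-class $B$. If $j>1$, the induction hypothesis gives a round from $B$ through $w_1,\dots,w_{j-1}$. Player 1 can branch off at each of these vertices. So the $(j-1)$-rounds from $B$ together visit all of $L_{<j}$, and $v_j$ can be reached from a state of $B$. Both statements are trivial for $j=1$.

Fix a $j$-round $\rho$ from a state $\mu\in B$ that visits $v_j$, moves to the successor $y$ chosen by the strategy, and returns directly to $v_1$.

Suppose that (a) fails. A play that runs through all $j$-rounds from $C$ infinitely often then has a limit with vertex set $L_{<j}\cup\{v_j\}\cup A$, for some nonempty $A\subseteq\{t_j,r_j\}$. This contradicts Lemma 15.

Suppose that (b) fails, so that $B$ is the only $(j-1)$-class in $C$. After $\rho$, Player 1 can use $(j-1)$-rounds to return to $B$, visit all of $L_{<j}$, and restore the state $\mu$. Repeating this forever gives a limit with vertex set $L_{<j}\cup\{v_j,y\}$, again contradicting Lemma 15.

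By (b), every $m$-class has at least $2^m$ states. ∎

### 5.2 A Contract with Four Choices per Vertex

For the upper bound, we construct a local solution whose edge set $F$ has out-degree at most two.

*Proof of Theorem 5(ii).* Fix $M$, and let $z$ be a vertex of largest $\mathbb P_0$-priority in $M$. This priority is even, so $z\in T_l$ for every remaining pair. Put into $F$ the first edge of a shortest path from each other vertex to $z$, and any one edge from $z$.

Call a path in $M$ *free* if it has at least one edge and all its inner vertices belong to Player 0. Let $\beta(u)$ be the largest even priority at the end of a free path from $u$, if there is one. Let $f(u)$ be the second vertex of a shortest free path attaining $\beta(u)$, and add $(u,f(u))$ to $F$. Then:

> **(∗)** A closed set containing $f(u)$ contains a vertex of priority $\beta(u)$.

This is clear if the chosen path has one edge. Otherwise $f(u)\in V_0$ and $\beta(f(u))=\beta(u)$, attained by a shorter path. The closed set then contains $f(f(u))$, and induction applies.

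For each pair $(R_l,T_l)$ and each $j\in[1;n]$, let $Y$ be the largest closed set whose vertices all have distance at least $j$ to $T_l$ along edges of $F$. Add the group $(R_l,H)$, where $H$ consists of the Player 1 edges $(u,v)$ of $M$ for which

- $u\notin Y$, or
- $v\notin Y$ and $u$ has an $F$-successor outside $Y$.

Condition (L1) is immediate.

For (L3), let a closed loop $S$ meet $R_l$ and avoid $T_l$. Choose $u\in S$ with least $F$-distance $j$ to $T_l$, and take the corresponding $Y$ and $H$. Then $S\subseteq Y$, so $S$ uses no edge of $H$. The vertex $u$ has an $F$-successor outside $Y$. It therefore belongs to Player 1 and is a source of $H$, so $S$ violates the group.

For (L2), let a loop $S$ satisfy $\Phi_0$ and meet both $R_l$ and $\mathit{src}(H)$. If $S$ has a Player 1 vertex outside $Y$, it uses an edge of $H$. Otherwise, since $S$ meets both $V_1$ and $T_l$, it contains a free path $u\to v\to\cdots$ from some $u\in V_1\cap Y$ to $T_l$. Thus $\beta(u)>l$, and (∗) gives $f(u)\notin Y$. Moreover, either $v\in T_l$, or $v\in V_0$ and $\beta(v)>l$. In both cases $v\notin Y$, in the second by closedness and (∗). Hence $(u,v)\in H$.

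Applying this construction for both players gives sets $F_0^M\cup F_1^M$ of out-degree at most four. The strategies of Proposition 7 therefore use at most $4^n$ states. ∎

**Remark 16.** The two upper bounds use different contracts, and we do not know whether one contract can always attain both. The game in Section 5.1 uses linearly many priorities and consecutive moves of Player 0. The optimal memory for boundedly many priorities, or for strictly alternating graphs, remains open.
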